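# Lower Bounds (Classical and Quantum) for Gibbs Partition Functions from Hamiltonian Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of evaluations of an $N$-spin Hamiltonian needed to estimate its partition function to relative error $\varepsilon$. The Hamiltonian is a black box, and its Glauber dynamics is promised to have spectral gap at least $\Delta$ at every inverse temperature up to a finite target. For $\Delta\le c/N$ and $\ln(1/\varepsilon\Delta)\le cN^{1/4}$, where $c$ is a small constant, we obtain three bounds.

- Classical algorithms need $\tilde\Omega(N/(\varepsilon^2\Delta))$ evaluations, so simulated annealing is optimal in all three parameters at once, up to logarithms.
- Quantum algorithms need $\tilde\Omega(\sqrt N/(\varepsilon\sqrt\Delta))$ evaluations.
- Producing a single Gibbs sample takes $\tilde\Omega(\sqrt{N/\Delta})$ quantum evaluations, which matches adaptive quantum annealing.

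This answers a question of Arunachalam, Havlicek, Nannicini, Temme and Wocjan (*Quantum* 6, 2022), for which the known bounds were $\Omega(1/\varepsilon^2)$ and $\Omega(1/\varepsilon)$. The hard Hamiltonians are not local. For classical algorithms we also prove a bound of $\Omega(\min\{N^2/\varepsilon^2,N^p\})$ for dense, real-valued $p$-local Hamiltonians with gap $\Omega(1/N)$.

## 1 Introduction

Simulated annealing is the general method for turning a rapidly mixing Markov chain into an estimate of a partition function. Its cost is the number of Gibbs samples multiplied by the number of chain steps per sample. For $N$ spins, relative error $\varepsilon$ and spectral gap $\Delta$, the algorithm of Štefankovič, Vempala and Vigoda [2] makes $\tilde O(N/(\varepsilon^2\Delta))$ steps. The quantum algorithms of Harrow and Wei [3] and of Arunachalam et al. [1] make $\tilde O(N/(\varepsilon\sqrt\Delta))$ steps. Cornelissen and Hamoudi [4] reduced the factor $N$ to $N^{3/4}$.

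A lower bound on the number of samples does not show that this product is necessary. An algorithm that runs the chain sees every intermediate configuration and can evaluate the Hamiltonian wherever it likes. It need not produce samples at all. Arunachalam et al. [1, Section 4.1, question (3)] asked for a classical or quantum lower bound in a standard model, as opposed to the sampling oracle of Kolmogorov [5]. We prove such bounds when the only oracle is the Hamiltonian and the chain is ordinary Glauber dynamics.

### 1.1 Estimating partition functions from Hamiltonian queries

For $H:\{0,1\}^N\to\mathbb R$, let $\mathsf Z(\beta)=\sum_x e^{-\beta H(x)}$ and $\mu_\beta(x)=e^{-\beta H(x)}/\mathsf Z(\beta)$. A step of *Glauber dynamics* picks a uniformly random spin and resamples it from $\mu_\beta$ given the other spins.

**Definition 1.1.** An *$(N,\Delta)$-instance* consists of a function $H:\{0,1\}^N\to\mathbb Z_{\ge0}$ and a number $\beta_{\max}\ge1$ such that $\min H=0$, $\beta_{\max}\cdot\max H\le N$, and Glauber dynamics has spectral gap at least $\Delta$ for every $\beta\in[0,\beta_{\max}]$.

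An algorithm knows $N,\Delta,\beta_{\max}$ and $\varepsilon$. A classical query returns $H(x)$, and a quantum query is the map $|x,z\rangle\mapsto|x,z\oplus H(x)\rangle$. All other computation is free. The task is to estimate $Q=\mathsf Z(\beta_{\max})/\mathsf Z(0)$ to relative error $\varepsilon$ with probability at least $4/5$.

A step of Glauber dynamics, or of its quantum walk, costs $O(1)$ queries. Our lower bounds therefore also apply to the number of steps.

We write $\Lambda=\ln(1/(\varepsilon\Delta))$, and tildes hide powers of $\Lambda$. The results on $(N,\Delta)$-instances assume

$$
0<\varepsilon\le \tfrac12,\qquad 0<\Delta\le c/N,\qquad \Lambda\le cN^{1/4},\tag{1}
$$

where $c>0$ is a small absolute constant. The gap at $\beta=0$ is exactly $1/N$, so the second condition excludes only a constant-factor range of $\Delta$.

### 1.2 Results

#### 1.2.1 Classical contribution

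Under (1), classical estimation needs $\Omega(N/(\varepsilon^2\Delta\Lambda^6))$ queries (Theorem 3.2). Annealing uses $O(N\varepsilon^{-2}\Delta^{-1}\ln(N/\varepsilon))$ queries (Appendix B). In the worst case, then, the sample complexity and the relaxation time do multiply.

#### 1.2.2 Quantum contribution

Under (1), quantum estimation needs $\Omega(\sqrt N/(\varepsilon\sqrt\Delta\,\Lambda^3))$ queries (Theorem 4.1). Up to logarithms, the dependence on $\varepsilon$ and $\Delta$ in [1, Corollary 3.7] is thus optimal, and its factor $N$ cannot be reduced below $\sqrt N$. Our bound is a factor $N^{1/4}$ below the algorithm of [4]. We do not study quantum upper bounds here.

The schedule generation of [3] and [1, Theorem 3.4] also prepares the coherent Gibbs state at $\beta_{\max}$, using $\tilde O(\sqrt{N/\Delta})$ queries. Theorem 4.2 shows that this is optimal up to logarithms, even if only one classical sample is wanted.

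#### 1.2.3 A technical tool

The obvious candidate for a hard instance is a sum of $m\approx N$ independent blocks, each hiding a set of marked elements. It has the right gap and the right partition function. However, the phase $e^{isH}$ factorizes, so one quantum query acts on all $m$ blocks in parallel.

We prevent this by attaching a random *tag* to each collection of marked elements. A collection has low energy only together with its tag, and the tag is revealed only when elements are added one at a time. An evaluation of $H$ is then worth a single membership test.

The tags create a new difficulty. Every addition or removal must now pass through one short tag register, which Glauber dynamics visits only about once in $N$ steps. Our embedding theorem (Theorem 2.1) removes this loss. It lets single-site dynamics emulate a chain with a fast register and a pointer into a memory of $m$ bits, at a cost polylogarithmic in $m$.

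#### 1.2.4 Applications

**Optimal relaxation time.** The applications in [1, Section 1.2.4] have $\Delta=\tilde\Omega(1/N)$. They cost $\tilde O(N^2/\varepsilon^2)$ classically and $\tilde O(N^{3/2}/\varepsilon)$ quantumly. Our bounds at $\Delta=c/N$ show that an algorithm using only evaluations and the gap promise needs $\tilde\Omega(N^2/\varepsilon^2)$ and $\tilde\Omega(N/\varepsilon)$ queries, respectively. Quantum sampling needs $\tilde\Omega(N)$ queries, which is the classical relaxation time. These are statements about general algorithms, and particular models can be easier. For example, subquadratic counting is possible for some bounded-degree spin systems [10].

**Local Hamiltonians.** The classical quadratic barrier also holds without any gadgets. For fixed $p\ge2$, high-temperature $p$-spin glasses need $\Omega(\min\{N^2/\varepsilon^2,N^p\})$ classical queries (Theorem 3.3). This is tight up to one logarithm.

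#### 1.2.5 Comparison to prior works

| | Resource | Classical | Quantum |
|---|---|---|---|
| Algorithms [2], [1, 3] | chain or walk steps | $\tilde O(N/(\varepsilon^2\Delta))$ | $\tilde O(N/(\varepsilon\sqrt\Delta))$ |
| Algorithm [4] | walk steps | | $\tilde O(N^{3/4}/(\varepsilon\sqrt\Delta))$ |
| Lower bounds [5, 6] | energies of Gibbs samples | $\Omega(q/\varepsilon^2)$ | |
| Lower bounds [8] | queries to $H$ | $\Omega(1/\varepsilon^2)$ | $\Omega(1/\varepsilon)$ |
| This work, under (1) | queries to $H$ | $\tilde\Omega(N/(\varepsilon^2\Delta))$ | $\tilde\Omega(\sqrt N/(\varepsilon\sqrt\Delta))$ |

*Table 1: Bounds for estimating $Q$. Here $q=|\ln Q|$.*

The closest result is that of Chen and Nannicini [8]. They reduce from approximate counting, as we do, but their bounds involve neither $N$ nor $\Delta$. Guo et al. [7] recently sharpened the sample lower bound of [5, 6] by a logarithmic factor. Their oracle also returns only the energy of a sample, and no Markov chain appears. For strongly log-concave densities on $\mathbb R^d$, Ge, Lee and Lu [9] proved a classical query bound of roughly $d/\varepsilon^2$.

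Several of our ingredients are known. Tags play the role of the random vertex names of Childs et al. [16], and we update them by Bennett's method of writing the new value before erasing the old one [17]. The tree of switches in Appendix A resembles the bucket-brigade memory [18]. Its analysis uses the hybrid argument of O'Donnell, Saks, Schramm and Servedio [15] and comparison of chains along paths [19].

## 2 Hard Hamiltonians

For a nonnegative weight $w$ on a finite set, a real function $f$ and an involution $g$, define

$$
\mathcal V_w(f)=\min_{a\in\mathbb R}\sum_x w(x)(f(x)-a)^2,\qquad 
\mathcal D_g(f)=\sum_x\min\{w(x),w(gx)\}\,(f(x)-f(gx))^2 .
$$

We write $\mathcal D_i$ when $g$ flips coordinate $i$. Two standard facts are used throughout.

- **Tensorization.** For a product weight, the variance is at most the sum over the factors of the averaged conditional variances. In particular, $\mathcal V_w\le\sum_i\mathcal D_i$ for a product weight on bits.
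- **Spectral gap.** For a probability weight on $\{0,1\}^N$, the Dirichlet form of Glauber dynamics is at least $\frac1{4N}\sum_i\mathcal D_i$. So $\mathcal V_w\le\tau\sum_i\mathcal D_i$ implies a gap of at least $1/(4\tau N)$.

### 2.1 Chains with a pointer

Let $m=2^d\ge2$ and $X=\{0,1\}^I\times[m]$, where $m$ of the coordinates in $I$ are called $y_1,\dots,y_m$. We write a state as $(\xi,j)$ and call $j$ the *pointer*. The *write* move, denoted wr, flips $y_j$. Resampling the pointer corresponds to the form

$$
\mathcal P(f)=\sum_\xi\Big(\min_j w(\xi,j)\Big)\sum_j\Big(f(\xi,j)-\frac1m\sum_{j'}f(\xi,j')\Big)^2 .
$$

Both $\mathcal D_g$ and $\mathcal P$ are monotone in $w$. A map is *balanced* if it is onto and all its fibres have the same size.

**Theorem 2.1 (Embedding).** There is an absolute constant $C$ with the following property. Let $\tau\ge1$, let $c_i$ $(i\in I)$, $c_{\rm wr}$ and $c_{\rm pt}$ be nonnegative, and put $K=\sum_ic_i+c_{\rm wr}+d^2c_{\rm pt}$. For every $N\ge C(|I|+K/\tau)$ there is a balanced map $\pi:\{0,1\}^N\to X$, depending only on these parameters, such that whenever a weight $w$ on $X$ satisfies

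$$
\mathcal V_w\le\sum_{i\in I}c_i\mathcal D_i+c_{\rm wr}\mathcal D_{\rm wr}+c_{\rm pt}\mathcal P ,
$$

the weight $w\circ\pi$ satisfies $\mathcal V_{w\circ\pi}\le C\tau\sum_{i=1}^N\mathcal D_i$.

The proof is in Appendix A.

### 2.2 Construction

Let $m,M\ge2$ be powers of two, let $\tau\ge4$, and let $L$ be an integer with

$$
10\log_2(mM\tau)\le L\le m.\tag{2}
$$

In particular $L\ge40$. Put $\beta_{\max}=\ln\tau$. The hidden input is a list of sets $S_1,\dots,S_m\subseteq\{0,1\}^{\log_2M}$ of a common size $R\ge1$.

A state is a tuple $(v,y,t,j)$ made of $m$ slots, two tag registers and a pointer.

- Slot $i$ has a *content* $v_i=(a_i,b_i)\in\{0,1\}^{\log_2M}\times\{0,1\}^L$. The content is *marked* if $a_i\in S_i$ and $b_i=0$.
- Slot $i$ has a *status* $y_i$. It is *filled* if $y_i=1$ and *empty* otherwise.
- The tag registers are $t=(t_0,t_1)$, with $2L$ bits each.
- The pointer is $j\in[m]$.

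The *pattern* of $(v,y)$ is $\rho(v,y)=\{(i,v_i):y_i=1\}$. The pattern, and the pair $(v,y)$, are *legal* if every filled slot has a marked content.

Each pattern $\rho$ has a tag $\theta(\rho)\in\{01,10\}^L$, which contains exactly $L$ ones. We fix $\theta(\emptyset)=(01)^L$. The other tags are arbitrary for now. Let $\theta^{[k]}$ be $\theta$ with all but its first $k$ ones set to zero.

For a given state, let $y'$ be $y$ with bit $j$ flipped, and put $\rho=\rho(v,y)$, $\rho'=\rho(v,y')$ and $r=|y|\bmod 2$. The state is *valid* if

1. $t_r=\theta(\rho)$ and $t_{1-r}=\theta(\rho')^{[k]}$ for some $k\in\{0,\dots,L\}$;
2. either $k=0$ or $v_j$ is marked;
3. $\rho$ is legal.

We denote this valid state by $[v,y,j,k]$. With $t^*=(\theta(\emptyset),0)$ and $E(v)=L\sum_i|b_i|$, define

$$
H_A=E(v)+m-|y|,\qquad H_B=E(v)+m+L^2\big(|y|+|t\oplus t^*|\big).
$$

The Hamiltonian $H$ equals $H_A$ on valid states and $H_B$ on all other states. Note that $H_A\le H_B$ everywhere. The states in $O=\{y=0,\ t=t^*\}$ are valid and have $H_A=H_B$.

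Put $\lambda=e^\beta$ and consider the weights

$$
w=\lambda^me^{-\beta H},\qquad w_A=\lambda^me^{-\beta H_A}\mathbf 1_{\rm valid},\qquad w_B=\lambda^me^{-\beta H_B}.
$$

Then $w=\max\{w_A,w_B\}$. Let $W_A$ and $W_B$ be the total masses of $w_A$ and $w_B$, and let $W_O$ be the mass of $O$. With $z=M(1+e^{-\beta L})^L$, summing over the slots gives

$$
\begin{aligned}
W_O&=mz^m,\qquad W_B=W_O\,(1+e^{-\beta L^2})^{m+4L},\\
W_A&=m\,(z+\lambda R)^{m-1}\big(z+\lambda R+L(1+\lambda)R\big).
\end{aligned}\tag{3}
$$

These quantities do not depend on the tags.

**Fact 2.2.** If $\beta\le1/L$ then $W_A\le eW_O$. If $\beta\ge1/L$ then $W_B\le eW_O$.

*Proof.* In the first case $\lambda\le e$ and $z\ge M(1+1/e)^L\ge2^{0.45L}M$. By (2), $\lambda R+L(1+\lambda)R\le3eLM\le z/m$. Hence $W_A\le(1+1/m)^mW_O$. In the second case use $(m+4L)e^{-L}\le1$. ∎

The words $b_i$ were included for this fact. They keep the slots of valid states empty until the invalid states have frozen out.

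### 2.3 Spectral gap

Let $\mathcal T$ be $\mathcal D_{\rm wr}$ plus the sum of $\mathcal D_i$ over the $4L$ tag bits.

**Lemma 2.3.** For all sets $S_i$, all tags and all $\beta\in[0,\beta_{\max}]$,

$$
\mathcal V_w\le O(\tau)\Big(L\sum_{i\text{ a bit of }(v,y)}\mathcal D_i+mL^2\,\mathcal T+mL\,\mathcal P\Big).\tag{4}
$$

*Proof.* We bound $\mathcal V_{w_A}$ and $\mathcal V_{w_B}$ separately and then combine them. Since $w\ge w_A,w_B$, all forms on the right-hand sides may be taken with respect to $w$.

*Legal pairs.* On legal pairs, $\omega(v,y)=e^{-\beta E(v)}\lambda^{|y|}$ is a product over the slots. In one slot, a marked content has weight $1$ when the slot is empty and weight $\lambda\in[1,\tau]$ when it is filled.

Let $F$ be a function of one slot. Let $a$ be its weighted mean over the empty states, and let $U$ be the weighted sum of $(F-a)^2$ over those states. Then

$$
\mathcal V(F)\le U+\lambda\sum_{v\text{ marked}}(F(v,1)-a)^2\le(1+2\lambda)U+2\lambda\sum_{v\text{ marked}}(F(v,1)-F(v,0))^2 .
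$$

The empty states carry a product weight on bits, so $U$ is bounded by the flips of content bits. Tensorizing over the slots gives, for every $F$ on legal pairs,

$$
\mathcal V_\omega(F)\le3\tau\sum\min\{\omega(v,y),\omega(v',y')\}\,(F(v,y)-F(v',y'))^2.\tag{5}
$$

The sum runs over ordered pairs of legal $(v,y)$ and $(v',y')$ that differ in one status bit, or in one content bit of an empty slot.

*Valid states.* Given $f$, put $F(v,y)=\frac1m\sum_jf[v,y,j,0]$. The states $[v,y,j,0]$ for $j\in[m]$ differ only in the pointer, so

$$
\sum_{v,y,j}\omega(v,y)\,(f[v,y,j,0]-F(v,y))^2\le\mathcal P(f).\tag{6}
$$

A content flip in an empty slot preserves the pattern. It therefore maps $[v,y,j,0]$ to $[v',y,j,0]$. By Jensen's inequality, these flips contribute at most $\frac1m\sum_{i\text{ a bit of }v}\mathcal D_i(f)$ to the sum in (5).

Now suppose that legal pairs $(v,y)$ and $(v,y')$ differ in status $j$. Then $v_j$ is marked, and

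$$
[v,y,j,0],\dots,[v,y,j,L],\ [v,y',j,L],\dots,[v,y',j,0]
$$

is a path of valid states. It consists of $2L$ tag flips and one write. Each of its states has weight $\omega(v,y)$ or $\omega(v,y')$, and the paths of different unordered pairs are disjoint. By Cauchy–Schwarz and (6), the status flips contribute $O(\mathcal P(f)+L\mathcal T(f))$ to the sum in (5).

Finally, $[v,y,j,k]$ is joined to $[v,y,j,0]$ by at most $L$ tag flips. Hence

$$
\mathcal V_{w_A}(f)\le3(L+1)\big(L\mathcal T(f)+\mathcal P(f)+m\mathcal V_\omega(F)\big).
$$

Together with (5), this bounds $\mathcal V_{w_A}$ by the right-hand side of (4).

*Combining the weights.* The weight $w_B$ is a product, so $\mathcal V_{w_B}\le\sum_i\mathcal D_i+\mathcal P$. Let $f_A$ and $f_B$ be the means of $f$ under $w_A$ and $w_B$. The two weights agree on $O$, so

$$
W_O(f_A-f_B)^2\le2\mathcal V_{w_A}(f)+2\mathcal V_{w_B}(f).
$$

Use $w\le w_A+w_B$ and centre $f$ at the better of $f_A$ and $f_B$. By Fact 2.2,

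$$
\mathcal V_w\le\mathcal V_{w_A}+\mathcal V_{w_B}+\min\{W_A,W_B\}(f_A-f_B)^2\le(1+2e)(\mathcal V_{w_A}+\mathcal V_{w_B}).\qquad∎
$$

**Corollary 2.4.** There is an absolute constant $C_0\ge1$ such that for every $N\ge C_0mL^3$ there is a balanced map $\pi$, independent of the sets and the tags, for which $(H\circ\pi,\ln\tau)$ is an $(N,1/(C_0\tau N))$-instance.

*Proof.* Apply Theorem 2.1 to (4). We have $|I|=O(mL)$ and $d\le L$, so $K=O(\tau mL^3)$. This gives the gap. A valid state with all slots filled has energy $0$. Also $\max H\le7mL^2$ and $\ln\tau\le L/10$, so $\beta_{\max}\cdot\max H\le N$. ∎

Because $\pi$ is balanced, $H\circ\pi$ and $H$ have the same ratio $Q$, and $\pi$ maps one Gibbs distribution to the other.

### 2.4 Simulating a query

A *membership query* asks whether $a\in S_i$ for a chosen pair $(i,a)$.

**Lemma 2.5.** Choose the tags of the nonempty patterns independently and uniformly. Let $\mathcal A$ be a classical or quantum algorithm making $T\le mM$ queries to $H\circ\pi$. Then there is an algorithm of the same kind that makes at most $2T$ membership queries and, for all $S_1,\dots,S_m$, reproduces the output distribution of $\mathcal A$ within total variation distance $1/100$.

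*Proof.* Define $\tilde H$ in the same way as $H$, but omit condition 3 from the definition of validity. Given the tags, a value of $\tilde H$ depends only on whether $a_j\in S_j$. The new algorithm draws the tags itself and runs $\mathcal A$ on $\tilde H\circ\pi$. Each query costs one membership query, and one more for uncomputation in the quantum case.

To compare the two runs, fix the sets and the tags of the legal patterns. This determines $H$, because $\rho'$ is legal whenever $\rho$ is legal and $v_j$ is marked.

The functions $H$ and $\tilde H$ can differ at a state only if its pattern $\rho$ is illegal and $t_r=\theta(\rho)$. For any fixed state, this has probability at most $2^{-L}$ over the remaining tags. In the classical case a union bound over the $T$ queries finishes the proof.

In the quantum case, let $\psi_s$ be the state before query $s$ in the run on $H\circ\pi$. It is independent of the remaining tags. Let $\Pi$ project onto the queries on which the two oracles differ. By the hybrid argument [14], the expected distance between the two final states is at most

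$$
2\sum_s\mathbb E\|\Pi\psi_s\|\le2T\,2^{-L/2}\le2^{1-0.4L}<1/100.\qquad∎
$$

### 2.5 Choice of parameters

Given $N,\Delta,\varepsilon$ satisfying (1), put $L=\lceil80\Lambda\rceil$. Let $m$ and $\tau$ be the largest powers of two with $m\le N/(C_0L^3)$ and $\tau\le1/(C_0N\Delta)$. If $c$ is small enough, then $m\ge L\ge80$ and $\tau\ge64$. Moreover,

$$
m=\Omega(N/\Lambda^3),\qquad\tau=\Omega(1/(N\Delta)).\tag{7}
$$

We will always choose $M\le\tau m^2/\varepsilon^2$. Since $m,\tau\le1/\Delta$, we then have $mM\tau\le e^{5\Lambda}$, so (2) holds. Corollary 2.4 now yields $(N,\Delta)$-instances.

## 3 Classical lower bound

### 3.1 Reduction from approximate counting

Let $k\ge2$ be the largest power of two with $k\le m/(60\varepsilon)$, and put $M=\tau k^2$. By (7),

$$
M=\Omega\big(N/(\varepsilon^2\Delta\Lambda^6)\big).\tag{8}
$$

**Lemma 3.1.** Suppose that a classical or quantum algorithm estimates $Q$ on all $(N,\Delta)$-instances with $T\le M$ queries. Then $2T$ queries of the same kind to a set $S\subseteq[M]$ distinguish $|S|=k^2$ from $|S|=k^2+k$ with probability at least $2/3$.

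*Proof.* Take $S_1=\dots=S_m=S$ and work at $\beta_{\max}$. There $\lambda=\tau$, $z\le2M$ and $\lambda R\ge M$. By (3) and Fact 2.2, $W_B/W_A\le e(2/3)^m\le\varepsilon$. Hence the partition function of $H$ satisfies

$$
W_A\le\lambda^m\mathsf Z(\beta_{\max})\le(1+\varepsilon)W_A .
$$

Raising $R$ from $k^2$ to $k^2+k$ multiplies $z+\lambda R$ by at least $1+1/(3k)$. It therefore multiplies $W_A$ by at least $1+(m-1)/(3k)\ge1+10\varepsilon$.

For $\varepsilon\le1/2$ we have $(1+10\varepsilon)(1-\varepsilon)>(1+\varepsilon)^2$. So a correct estimate of $Q$ decides between the two cases by comparison with a known threshold. Now apply Lemma 2.5. ∎

**Theorem 3.2.** Under (1), a classical algorithm that estimates $Q$ on all $(N,\Delta)$-instances makes $\Omega(N/(\varepsilon^2\Delta\Lambda^6))$ queries.

*Proof.* By Lemma 3.1 and (8), it is enough to show that $T'\le M/100$ queries cannot distinguish the two sizes. This is standard, and we include the argument.

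Let $S$ be a uniformly random set of the given size. We may assume that no query is repeated. Stop the algorithm if it finds more than $k^2/2$ elements. By Markov's inequality, this happens with probability at most $3T'/M$.

Until then, after $t$ queries, the probabilities $\alpha$ and $\alpha'$ of a positive answer in the two cases differ by $k/(M-t)$. Also $k^2/(2M)\le\alpha'\le1/2$. Each query thus adds at most

$$
\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le\frac5M
$$

to the relative entropy between the transcripts. By Pinsker's inequality, the two output distributions are within $3T'/M+\sqrt{5T'/(2M)}<1/3$ in total variation. ∎

### 3.2 Local Hamiltonians

In this subsection the spins are $\pm1$, energies are real, and $\beta_{\max}=1$. Let $\mathcal H_{p,\gamma}$ be the set of homogeneous multilinear polynomials $H$ of degree $p$ with $\|\nabla^2H(x)\|_{\rm op}\le\gamma$ for all $x\in\{\pm1\}^N$.

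Anari et al. [11, Theorem 2] show that there are absolute constants $A,B>0$ such that a Hessian bound $\gamma\le A$ gives a Glauber gap of at least $1/((1+B\gamma)N)$. So for $\gamma\le A$, every $H\in\mathcal H_{p,\gamma}$ has gap $\Omega(1/N)$ at every $\beta\in[0,1]$.

**Theorem 3.3.** Fix $p\ge2$ and $\gamma>0$. For large $N$ and every $\varepsilon\le1/2$, a classical algorithm that estimates $Q$ for all $H\in\mathcal H_{p,\gamma}$ makes $\Omega_{p,\gamma}(\min\{N^2/\varepsilon^2,N^p\})$ queries. This holds even if a query may return any linear functional of the coefficients of $H$.

*Proof.* Let $D=\binom Np$ and $\varepsilon_0=N/(4\sqrt D)\le1/2$. Since $N^2/\varepsilon_0^2=16D$, we may assume $\varepsilon\ge\varepsilon_0$. Consider

$$
H(x)=\sigma\sqrt{N/D}\sum_{|J|=p}g_J\prod_{i\in J}x_i ,
$$

where the $g_J$ are independent standard Gaussians. We take $\sigma\le\sigma_0$ for a small constant $\sigma_0=\sigma_0(p,\gamma)$.

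*The promise holds.* For fixed $x$ and a unit vector $u$, the variable $u^{\mathsf T}\nabla^2H(x)u$ is a centred Gaussian. Its variance is at most $\sigma^2\frac ND\,p^2\binom{N-2}{p-2}\le\sigma^2p^4/N$. Take a union bound over $x$ and over a $\frac14$-net of the sphere of size at most $9^N$. With probability $1-o(1)$, all the Hessians have norm at most $6p^2\sigma\le\gamma$.

*The ratio $Q$ concentrates.* We have $\mathbb EQ=e^{\sigma^2N/2}$ and

$$
\frac{\mathbb EQ^2}{(\mathbb EQ)^2}=\mathbb E_x\,e^{\sigma^2N\zeta(x)},\qquad \zeta(x)=\frac1D\sum_{|J|=p}\prod_{i\in J}x_i ,
$$

where $x$ is uniform. Here $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1/D$. Bonami's inequality gives $\mathbb E\zeta^4\le9^p/D^2$.

Let $\bar x$ be the average spin. Comparing sampling with and without replacement gives $|\zeta-\bar x^p|\le p^2/N$, so $|\zeta|\le\bar x^2+p^2/N$. Also $\mathbb Ee^{N\bar x^2/4}\le\sqrt2$. Using $e^s\le1+s+s^2e^{|s|}$ and Cauchy–Schwarz, we obtain

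$$
\frac{\operatorname{Var}Q}{(\mathbb EQ)^2}=O_p(\sigma^4N^2/D)\le\frac{\varepsilon_0^2}{100}.
$$

Thus $Q\in(1\pm\varepsilon)e^{\sigma^2N/2}$ with probability at least $0.99$.

*Two scales are hard to distinguish.* Since $e^{10\varepsilon}>\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2$, the algorithm distinguishes $\sigma^2=\sigma_0^2/2$ from $\sigma^2=\sigma_0^2/2+20\varepsilon/N$ with probability at least $2/3$.

We use rotation invariance, as in lower bounds for trace estimation [20]. By Gram–Schmidt, we may assume that each queried functional is a unit vector orthogonal to the earlier ones. The answers are then independent centred Gaussians of variance $\sigma^2N/D$, even for adaptive queries. Each answer contributes $O(\varepsilon^2/(\sigma_0^4N^2))$ to the relative entropy between the two cases. Hence $\Omega(\sigma_0^4N^2/\varepsilon^2)$ queries are needed. ∎

For $\gamma\le\min\{A,1\}$, the bound is tight up to a factor $O(\ln(N/\varepsilon))$. Indeed, Euler's identity gives $|H|\le\gamma N/2$, so Proposition B.1 applies with $\Delta=\Omega(1/N)$. Alternatively, $D$ suitable evaluations determine $H$.

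## 4 Quantum lower bound

### 4.1 Estimating the partition function

**Theorem 4.1.** Under (1), a quantum algorithm that estimates $Q$ on all $(N,\Delta)$-instances makes $\Omega(\sqrt N/(\varepsilon\sqrt\Delta\,\Lambda^3))$ queries.

*Proof.* Nayak and Wu [12] show that, for $R<R'\le M/2$, distinguishing subsets of $[M]$ of sizes $R$ and $R'$ takes $\Omega(\sqrt{R(M-R)}/(R'-R))$ quantum queries. For $R=k^2$ and $R'=k^2+k$ this is $\Omega(\sqrt M)$. Apply Lemma 3.1 and (8). ∎

### 4.2 Producing one sample

**Theorem 4.2.** Assume (1) with $\varepsilon=1/2$. Suppose that, on every $(N,\Delta)$-instance, a quantum algorithm outputs a configuration whose distribution is within total variation distance $1/4$ of $\mu_{\beta_{\max}}$. Then it makes $\Omega(\sqrt{N/\Delta}/\Lambda^4)$ queries.

*Proof.* Use the parameters of Section 2.5 with $M=\tau/32$ and singletons $S_i=\{a_i^*\}$. We show that the number of queries $T$ is $\Omega(m\sqrt M/\log m)$, which suffices by (7). We may assume $T\le mM$.

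At $\beta_{\max}$ we have $z\le\tau/16$ and $\lambda R=\tau$. So invalid states have probability at most $W_B/W_A\le e\cdot17^{-m}$. Conditioned on validity, the pointer is uniform, and each other slot is filled with probability $\tau/(z+\tau)\ge16/17$. Hence, for every $i$, a Gibbs sample has $a_i=a_i^*$ with probability at least $0.9$.

Simulate the sampler by Lemma 2.5 and apply $\pi$ to its output. The result has $a_i=a_i^*$ with probability at least $0.64$. Repeat this $O(\log m)$ times with fresh tags and take the majority value in each slot. This finds all the $a_i^*$ with probability at least $2/3$, using $O(T\log m)$ membership queries.

In particular, we learn the parity of the first bits of the $a_i^*$. Relate two inputs if they differ in exactly one slot and have opposite parities. Every input is related to $mM/2$ others.

Suppose two related inputs differ on the query $(i,a)$. The one with $a_i^*=a$ differs on this query from $M/2$ of its relatives, and the other differs on it from exactly one. Ambainis's adversary bound [13] therefore gives

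$$
T\log m=\Omega\left(\sqrt{\frac{(mM/2)^2}{(M/2)\cdot1}}\right)=\Omega(m\sqrt M).\qquad∎
$$

## 5 Conclusion

In the range (1), with only an evaluation oracle and a promise on the Glauber gap, classical estimation of partition functions takes $\tilde\Theta(N/(\varepsilon^2\Delta))$ queries and quantum Gibbs sampling takes $\tilde\Theta(\sqrt{N/\Delta})$ queries. Quantum estimation takes $\tilde\Omega(\sqrt N/(\varepsilon\sqrt\Delta))$ queries. The first bound also shows that, in this model, the quantum speedup of [1] holds against every classical algorithm.

### 5.1 Open questions

1. Does the quantum bound $\tilde\Omega(N/\varepsilon)$ at gap $\Omega(1/N)$ hold for Hamiltonians of constant locality and moderate $\varepsilon$?
2. Our instances have finite $\beta_{\max}$. Do the same bounds hold for counting ground states, when the gap is promised at all temperatures?
3. How many of the factors of $\Lambda$ can be removed?

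## A Proof of the embedding theorem

We build $\pi$ as a composition of three balanced maps, none of which depends on $w$. The *cost* of an inequality $\mathcal V\le\sum_gc_g\mathcal D_g$ is $\sum_gc_g$, and its *moves* are the involutions $g$. Each step uses the following fact.

**Fact A.1.** Let $\pi:X'\to X$ have fibres of size $\kappa$, let $w'=(w\circ\pi)/\kappa$, and let $\bar f(x)$ be the average of $f$ over $\pi^{-1}(x)$. Then

$$
\mathcal V_{w'}(f)=\mathcal V_w(\bar f)+\sum_xw(x)\operatorname{Var}_{\pi^{-1}(x)}(f).
$$

If involutions $g'$ and $g$ satisfy $\pi g'=g\pi$, then $\mathcal D_g(\bar f)\le\mathcal D_{g'}(f)$. We call such a $g'$ a *lift* of $g$.

*Proof.* The identity is the law of total variance. A lift maps the fibre of $x$ bijectively to the fibre of $gx$, so the inequality follows from Jensen's inequality. ∎

### A.1 Replacing the pointer by a tree

Take a complete binary tree of depth $d$ with leaves $[m]$. Give each internal node $u$ a *switch* $s_u$, which points to one of its two children, and a bit $A_u$. For a leaf $j$ write $A_j=y_j$. Following the switches from the root leads to a leaf $j(s)$. The map $(\xi,s,A)\mapsto(\xi,j(s))$ is balanced.

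Its fibres are subcubes. So the fibre term in Fact A.1 is at most $\sum_u(\mathcal D_{s_u}+\mathcal D_{A_u})$, where $u$ ranges over the internal nodes. A flip of a coordinate of $\xi$ lifts to itself. We lift the write move to the move that flips $A_u$ at every node of the path from the root to $j(s)$, including the leaf.

For the pointer, we claim that

$$
\mathcal P(\bar f)\le d\sum_u2^{-\operatorname{depth}(u)}\,\mathcal D_{s_u}(f).\tag{9}
$$

Fix $\xi$, and choose $j$, $s$ and the internal bits $A_u$ independently and uniformly. For $0\le h\le d$, obtain $s^{(h)}$ from $s$ by turning towards $j$ the switches of the ancestors of $j$ at depths $h,\dots,d-1$.

Given $j$, the setting $s^{(0)}$ is uniform among those that lead to $j$, while $s^{(d)}=s$ is uniform among all settings. We suppress $\xi$ and $A$ in the argument of $f$. Jensen's inequality and Cauchy–Schwarz give

$$
\operatorname{Var}_j\bar f(\xi,j)\le\mathbb E\big(f(s^{(0)})-f(s^{(d)})\big)^2\le d\sum_{h<d}\mathbb E\big(f(s^{(h)})-f(s^{(h+1)})\big)^2 .
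$$

Condition on the ancestor $u$ of $j$ at depth $h$. Then $j$ is a uniform leaf below $u$, so $s^{(h)}$ is a uniform setting. Moreover, $s^{(h+1)}$ differs from $s^{(h)}$ at most at $u$. The $h$-th expectation is therefore at most

$$
2^{-h}\sum_{\operatorname{depth}(u)=h}\mathbb E\,(f(s)-f(s^u))^2,
$$

where $s^u$ is $s$ with switch $u$ flipped. Multiplying by $m\min_jw(\xi,j)$ and summing over $\xi$ proves (9).

The coefficients in (9) sum to $d^2$. We have thus obtained an inequality of cost at most $K+2m$, with $O(|I|)$ coordinates and $O(|I|)$ moves.

We now change coordinates to make every move local. For each node $u$, including the leaves, put

$$
\alpha_u=\begin{cases}A_u\oplus A_{\operatorname{parent}(u)}&\text{if $u$ has a parent whose switch points to }u,\\ A_u&\text{otherwise.}\end{cases}
$$

For fixed $s$, the map $A\mapsto\alpha$ is a bijection, since it can be inverted from the root downwards. In the coordinates $(s,\alpha)$:

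- flipping $A_u$ changes at most $\alpha_u$ and the values of $\alpha$ at the children of $u$;
- flipping $s_u$ changes at most $s_u$ and the values of $\alpha$ at the children of $u$;
- the lifted write changes only $\alpha_{\rm root}$.

So every move $g$ changes only coordinates in a fixed set $B_g$ of size at most three.

### A.2 Replacing local moves by single flips

Replace each coordinate $i$ by two spins $x_{i,0}$ and $x_{i,1}$, and add one spin $e_g$ for each move $g$. Let $\sigma_i=\bigoplus_{g:\,i\in B_g}e_g$. Call $x_i=x_{i,\sigma_i}$ the *live* copy and $x_i'=x_{i,1-\sigma_i}$ the *spare* copy.

The triple $(x,x',e)$ is a system of coordinates, and we project to $x$. Changing a spare copy takes one spin flip. Flipping the spin $e_g$ also exchanges $x$ and $x'$ on $B_g$.

Lift $g$ to $\hat g(x,x',e)=(gx,x',e)$. The fibres are cubes in $(x',e)$. Their edges come from changes of spare copies and from the moves $h_g$ that change $e_g$ while keeping $x$ and $x'$ fixed. Both kinds of move are carried out by short paths of spin flips.

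- For $h_g$: make $x'$ equal to $x$ on $B_g$, flip the spin $e_g$, and restore $x'$.
- For $\hat g$: make $x'$ equal to $gx$ on $B_g$ and flip the spin $e_g$, so that the live string becomes $gx$. Then carry out $h_g$ and restore $x'$.

These paths have bounded length and use only the at most seven spins belonging to $g$. Every state on the first path projects to $x$, and every state on the second projects to $x$ or $gx$. For each move, a given edge lies on the paths of at most $2^7$ starting states.

By Cauchy–Schwarz, $\mathcal D_{\hat g}$ and $\mathcal D_{h_g}$ are at most a constant times the sum of $\mathcal D_i$ over these spins. Fact A.1 now gives an inequality

$$
\mathcal V\le\sum_ic_i'\mathcal D_i,\qquad \sum_ic'_i=O(K+|I|),
$$

on $O(|I|)$ spins.

### A.3 Equalizing the coefficients

Let $r_i=\max\{1,\lceil c_i'/\tau\rceil\}$. Replace spin $i$ by a group of spins

$$
(\sigma,z^0,z^1)\in\{0,1\}\times\{0,1\}^{r_i}\times\{0,1\}^{r_i},
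$$

and project the group to the parity of $z^\sigma$. This map is balanced.

For each $l\le r_i$, flipping bit $l$ of $z^\sigma$ lifts the flip of spin $i$. These $r_i$ lifts use disjoint sets of edges. Hence

$$
c_i'\,\mathcal D_i(\bar f)\le\tau\sum_{l\text{ in group }i}\mathcal D_l(f).
$$

It remains to bound the fibre term. By tensorization, it is enough to treat the fibre of one group. Let $Y\subseteq\{0,1\}^{r_i}$ be the strings of the prescribed parity, so that the fibre is $\{z^\sigma\in Y\}$. Let $G$ be the sum of the squared differences of $f$ over the edges inside the fibre.

Let $p_0(z^0)$ be the average of $f(0,z^0,\cdot)$, and let $p_1(z^1)$ be the average of $f(1,\cdot,z^1)$. The unused string ranges over a full cube, so $\sum(f-p_\sigma)^2\le G$, where the sum is over the fibre.

For $(z^0,z^1)\in Y\times Y$, the two values of $\sigma$ give adjacent points of the fibre. Therefore

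$$
\sum_{Y\times Y}(p_0-p_1)^2\le6G .
$$

Let $a$ be the mean of $p_0$ on $Y$. The cross term vanishes, so the left-hand side equals $\sum_{Y\times Y}\big[(p_0-a)^2+(p_1-a)^2\big]$. This is half the sum of $(p_\sigma-a)^2$ over the fibre. Altogether $\sum(f-a)^2\le13G$ over the fibre.

Fact A.1 now gives $\mathcal V\le(\tau+13)\sum_l\mathcal D_l$. The number of spins is $\sum_i(1+2r_i)=O(|I|+K/\tau)$. To reach exactly $N$ spins, add spins that $\pi$ ignores. By tensorization, this preserves the inequality. This proves Theorem 2.1. ∎

## B A matching classical algorithm

The following bound is a standard consequence of annealing with warm starts; compare [2]. We include a proof to confirm that it needs only the promises of Definition 1.1.

**Proposition B.1.** Let $H:\{0,1\}^N\to\mathbb R$ satisfy $\beta_{\max}(\max H-\min H)\le N$, and suppose that its Glauber gap is at least $\Delta$ on $[0,\beta_{\max}]$. For $\varepsilon\le1/2$, the ratio $Q$ can be estimated with $O(N\varepsilon^{-2}\Delta^{-1}\ln(N/\varepsilon))$ classical queries.

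*Proof.* Let $\eta$ be a small constant times $\varepsilon^2$. Put $\ell=\lceil N/\eta\rceil$, $\delta=\beta_{\max}/\ell$ and $\gamma=\eta/\ell^2$, and abbreviate $\mu_{i\delta}$ to $\mu_i$.

Draw $X_0$ uniformly. Obtain $X_i$ from $X_{i-1}$ by $\lceil\Delta^{-1}\ln(1/\gamma)\rceil$ Glauber steps at inverse temperature $i\delta$. Output $e^{-U}$, where $U=\sum_{i<\ell}h(X_i)$ and $h=\delta H$.

For the analysis we may shift $H$ so that $\min H=0$. Then $0\le h\le\eta$. We have $-\ln Q=\int_0^{\beta_{\max}}\mathbb E_\beta H\,d\beta$, and the integrand is monotone. So $\sum_{i<\ell}\mu_i(h)$ is within $\eta$ of $-\ln Q$.

Gibbs probabilities change by a factor of at most $2$ over an interval of length $\delta$. Hence

$$
\sum_{i<\ell}\operatorname{Var}_{\mu_i}h\le2\delta\int_0^{\beta_{\max}}\operatorname{Var}_\beta H\,d\beta\le2\delta\max H\le2\eta .
$$

For a measure $\nu$, let $\|\nu\|_i^2=\sum_x\nu(x)^2/\mu_i(x)$. Suppose that $\nu\ge0$ has mass $a\le1$ and $\|\nu\|_{i-1}\le2$. Then $\|\nu\|_i\le4$. Glauber dynamics has nonnegative spectrum, so stage $i$ maps $\nu$ to within $4\gamma$ of $a\mu_i$ in this norm. In particular, the image again has norm at most $2$.

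Apply this inductively to the law of $X_i$, and then to that law multiplied by $h$. It follows that the mean and the variance of each $h(X_i)$ are within $O(\gamma)$ of their values under $\mu_i$, and that all covariances between different stages are $O(\gamma)$.

Thus $|\mathbb EU+\ln Q|=O(\eta)$ and $\operatorname{Var}U=O(\eta)$. Chebyshev's inequality completes the proof. ∎
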